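# An Exact Data-Rate Theorem for Quantized Distributed Optimization over Switching Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the data rate needed for a prescribed asymptotic convergence speed in distributed convex optimization over switching undirected networks. The decision vector has dimension $m$, and an active link carries $R$ bits per step in each direction. To every shift-invariant class of switching sequences we assign an explicit number $\sigma$, its strength. We give one algorithm, for labeled agents with proximal oracles, that uses no prior information about the switching. On regular problems its error after $k$ steps is at most $2^{-(R\sigma/m-o(1))k}$, uniformly over the class. Almost every solvable problem obtained by shifting and tilting arbitrary convex costs, smooth or not, is regular. Conversely, for convex costs with Lipschitz gradients and almost every tilt, no algorithm guarantees a larger exponent over the class, even if it knows the switching sequence in advance. The same formula holds almost surely for stationary ergodic switching. For networks that are jointly connected over intervals of length $T$, it gives the threshold $R=mT\log_2(1/\rho)$ for the convergence factor $\rho$.

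**Index Terms**—Data rate, distributed optimization, quantization, switching topology.

## I. INTRODUCTION

In distributed optimization, agents minimize the sum of their private costs by exchanging messages with their neighbors [2]. Digital links carry finitely many bits per step, and they may fail or be turned off. It is therefore basic to know how many bits a given convergence speed requires when the topology changes.

For average consensus, a few quantization levels suffice on fixed and switching graphs [3], [4]. Yi and Hong [1] obtained exact convex optimization with three levels per coordinate on fixed graphs and five on switching graphs. They asked for the minimal data rate and observed a tradeoff with the convergence speed, but their quantizer scale cannot decay geometrically. Later work gave sublinear rates for nonsmooth costs [5] and linear rates for smooth strongly convex costs [6], [7]. These linear rates depend on the spectrum of the graph and on the condition number. Lower bounds are available for gradient methods over one link [8], for total communication in fixed architectures [9], [10], for real-valued messages on switching graphs [11], and for bandwidth-limited methods on fixed graphs [12]. To our knowledge, switching networks have had no exact threshold comparable to the data-rate theorem of feedback control [17].

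Summation on a *fixed* network is better understood. Aggregation along a packing of spanning trees is analyzed in [13], [14], where it is shown to be within a factor of two of the cut-set bound on standard topologies. Its optimality within models of collective communication schedules is studied in [15], [16]. A packing, however, must be chosen for a known graph. Under joint connectivity the links need not have limiting frequencies, and a tree in use may disappear forever.

The main contributions of this paper are as follows.

- We give an encoder-decoder scheme that attains the tree-packing throughput of an unknown and arbitrarily switching undirected network, measured over windows of any fixed length. Each agent observes only its own links.
- We build on it an optimization algorithm with no tuning parameters. It converges on every solvable convex problem if the links that are active infinitely often connect the agents. On regular problems, including those with kinks at the optimum, it gains $R\sigma/m$ bits of accuracy per step asymptotically.
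- We prove that this exponent is optimal for convex costs with Lipschitz gradients and almost every tilt. This holds over every shift-invariant class of sequences and under stationary ergodic switching. In these settings, advance knowledge of the topology does not improve the exponent.

The scheme uses the back-pressure rule of [18] and the potential argument developed for adversarial networks in [19], [20]. The zooming encoders come from [1], [3]. Our safeguard is an inexact Douglas–Rachford iteration [22], [23], combined with Newton steps in the spirit of [24]. The genericity argument follows the use of Sard-type theorems in [25].

Section II formulates the problem, and Section III presents the algorithm. Section IV proves the main results, Section V gives examples, and Section VI concludes.

*Notations:* Logarithms have base 2. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm and its induced norm. The mean of $z=(z_1,\dots,z_n)$ is $\bar z$. "Almost every" refers to Lebesgue measure. Implied constants may depend on $n$, $m$ and the alphabet size.

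## II. PROBLEM FORMULATION

Agents $1,\dots,n$, with $n\ge2$, solve

$$\min_{x\in\mathbb R^m} f(x),\qquad f=\sum_{i=1}^n f_i. \tag{1}$$

**Assumption 1:** Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and the solution set $X^*$ of (1) is nonempty.

Agent $i$ knows $n$, $m$ and its label. It can evaluate the proximal map $p_i(v)=\arg\min_y\{f_i(y)+\frac12\|y-v\|^2\}$. Local computation is exact and is not charged. After step $k$ the agent holds an estimate $x_i(k)$, and the error is

$$e(k)=\max_i\operatorname{dist}(x_i(k),X^*).$$

The *exponent* of an algorithm on a given problem, over a class $\mathcal S$ of graph sequences, is

$$\alpha(\mathcal S)=\liminf_{k\to\infty}\ \inf_{\mathcal G\in\mathcal S}\ \frac1k\log\frac1{e(k)}.$$

**Problem 1:** Find one algorithm that converges to a common minimizer without prior information about the switching.

**Problem 2:** Find the smallest data rate that allows a prescribed exponent.

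### A. Communication Network

A graph sequence $\mathcal G$ specifies a set $\mathcal E(k)$ of active undirected links at each step $k\ge1$. At every step each agent offers every other agent a letter from an alphabet of size $L\ge2$. The two letters offered across $\{i,j\}$ are delivered exactly when $\{i,j\}\in\mathcal E(k)$. The data rate is $R=\log L$. Silence, if used as a signal, counts as a letter.

An algorithm is *causal* if each agent's letters and estimates depend only on its own cost and on what it has received on each link. It is *clairvoyant* if they may also depend on all of $\mathcal G$. Algorithms are deterministic, with Borel measurable rules.

**Assumption 2:** The links that are active infinitely often form a connected graph on all agents.

Let $c(t,t')$ be the vector that counts the activations of each link in steps $t+1,\dots,t'$. For link weights $c\ge0$ and a partition $\mathcal P$ of the agents, let $c[\mathcal P]$ be the total weight of the links joining different parts. The *strength* [21] of $c$ is

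$$\sigma(c)=\min_{|\mathcal P|\ge2}\frac{c[\mathcal P]}{|\mathcal P|-1}. \tag{2}$$

It is monotone, homogeneous and superadditive. It is positive exactly when the support of $c$ connects the agents. Removing one activation lowers it by at most one, and $\sigma(c(t,t+B))\le nB$.

**Lemma 2.1:** For all link weights $c,d\ge0$,
$$\sum_e c_ed_e\ge\sigma(c)\min_{\mathcal T}\sum_{e\in\mathcal T}d_e,$$
where $\mathcal T$ ranges over the spanning trees of the complete graph.

*Proof:* Let $\gamma(u)$ be the number of components of the graph $\{e:d_e\le u\}$. By (2), the links with $d_e>u$ have $c$-weight at least $\sigma(c)(\gamma(u)-1)$. Integrate over $u\ge0$. By Kruskal's algorithm, $\int_0^\infty(\gamma(u)-1)\,du$ is the minimum $d$-weight of a spanning tree. ∎

A nonempty class $\mathcal S$ is *shift-invariant* if it is closed under deleting the first graph of a sequence. Its strength is

$$\sigma(\mathcal S)=\lim_{k\to\infty}\frac1k\min_{\mathcal G\in\mathcal S}\sigma(c(0,k)). \tag{3}$$

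The limit exists by superadditivity. Any single sequence generates such a class, namely the set of its shifts. The exponent over that class measures convergence uniformly in the starting time.

### B. Regular Problems

Define $r:\mathbb R^{nm}\to\mathbb R^{nm}$ by $r_i(z)=p_i(z_i)-\bar z$. Then $r(z)=0$ if and only if $z_i-\bar z\in\partial f_i(\bar z)$ for all $i$. Hence $X^*=\{\bar z:r(z)=0\}$. If $P_i$ is the Jacobian of $p_i$, Newton's equations for $r$ are

$$\Delta x-P_i\Delta z_i=r_i\quad(1\le i\le n),\qquad \sum_i\Delta z_i=n\Delta x. \tag{4}$$

Problem (1) is *regular* if $r$ has a zero $z^*$ such that each $p_i$ is differentiable at $z_i^*$, and (4) is nonsingular for the Jacobians $P_i^*$ at these points. The costs themselves need not be differentiable.

**Lemma 2.2:** Let the $f_i$ be convex and finite.

1. If the $f_i$ are differentiable near a minimizer, their gradients are differentiable at that minimizer, and $\nabla^2f$ is nonsingular there, then (1) is regular.
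2. For almost every $(a,\theta)\in\mathbb R^{2nm}$, the problem with costs $f_i(x-a_i)-\theta_i^Tx$ is regular or has no solution.
3. If the $f_i$ have Lipschitz gradients, then for almost every $\theta$ the problem with costs $f_i(x)-\theta_i^Tx$ is regular or has no solution.

The proof is in Appendix B. We call $a$ a *shift* and $\theta$ a *tilt*.

## III. QUANTIZED OPTIMIZATION ALGORITHM

### A. Encoder-Decoder Scheme for Switching Links

All communication consists of successive *calls*. A call has a root agent and a size $N$. Each agent $i$ supplies an integer $v_i\in[0,2^N)$, and the root supplies a further integer $v_0\in[0,2^N)$. The call delivers $\sum_{i=1}^nv_i$ to the root and $v_0$ to everyone. The root and size of each call are determined by the values $v_0$ of earlier calls.

*Coding.* Put
$$w=\lceil N^{1/6}\rceil,\quad M=\lceil N/w\rceil,\quad D=w^4,\quad K=M+2n^{n-1}D+2n.$$
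Let $Q$ be the least prime with $Q\ge\max\{n2^w,K\}$. Regard the $M$ base-$2^w$ digits of $v_i$ as the coefficients of a polynomial $v_i(\cdot)$ over $\mathbb F_Q$. Any $M$ evaluations determine such a polynomial, as in a Reed–Solomon code. Since the digit sums are smaller than $Q$, any $M$ evaluations of $\sum_{i\ge1}v_i(\cdot)$ determine the integer sum.

*Tokens.* For each spanning tree $\mathcal T$ of the complete graph, fix a depth-first closed walk from the root. It has $2n-2$ moves and uses each edge once in each direction. The root creates tokens with distinct indices $u=0,1,\dots$, and each token follows one of these walks.

On a move away from the root, token $u$ carries $v_0(u)$. On a move toward the root, it carries the sum of $v_i(u)$ over the subtree that it leaves. The sender knows this sum from the token's earlier moves. The call is *completed* when $M$ tokens have returned, and the root then enters the next call.

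*Queues.* For $1\le h\le2n-3$, let $q_{\mathcal T,h}$ count the tokens that have made $h$ moves on the walk of $\mathcal T$. This queue is kept by the agent reached by move $h$ and starts empty. Set $q_{\mathcal T,0}=D$ and $q_{\mathcal T,2n-2}=0$ permanently. The *pressure* from $i$ to $j$ is

$$\pi_{ij}=\max\Big\{0,\ \max\,(q_{\mathcal T,h-1}-q_{\mathcal T,h})\Big\}, \tag{5}$$

where the inner maximum is over all $(\mathcal T,h)$ whose move goes from $i$ to $j$. The first queue in each difference is known to $i$, and the second to $j$.

*Frames.* The activations of each link are grouped into frames, identically at both ends. A frame starts when the previous one ends, and each endpoint then records its call number and its queue lengths. The first two letters carry the recorded call number modulo 3.

- If the numbers differ, the frame is *short* and ends there. The endpoint that was behind enters the next call, unless it has already done so.
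- If they agree, the frame is a *full frame* of that call. The endpoints exchange their recorded queue lengths. In each direction with positive recorded pressure, they transmit the index and content of one token for a maximizing pair in (5), breaking ties by a fixed rule. For $h=1$ this is a new token. The move takes effect when the frame ends.

A full frame is always finished as prescribed, even if an endpoint has since left the call. Full frames are padded to a common length $\ell=\ell(N)$, and we can take

$$R\ell=w+O(\log w). \tag{6}$$

To measure what the network offers in windows of length $B$, define

$$U_B(k)=\frac RB\sum_{t=0}^{k-B}\sigma(c(t,t+B)). \tag{7}$$

**Theorem 3.1:** Every completed call delivers the correct values. Under Assumption 2, every call is completed. Moreover, for each $B\ge1$ and $\eta>0$ there is a function $\psi>0$, with $\psi(N)/N\to1$, that has the following property. For every graph sequence and all call sizes $N_1,N_2,\dots$, if exactly $j$ calls are completed by step $k$, then

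$$U_B(k)\le\sum_{l=1}^{j+1}\psi(N_l)+\eta k. \tag{8}$$

The proof is in Appendix A. The scheme itself does not depend on $B$ or $\eta$. An agent *publishes* data by broadcasting it as the root of calls.

### B. Quantized Newton Step

The agents keep a common vector $x$, a common scale $s$, and private vectors $z_i$ with $\bar z=x$. Thus agent $i$ can evaluate $r_i=p_i(z_i)-x$. Suppose that $\|r\|_\infty\le s$ and that common matrices $P_i$ are given.

At a kink of $f_i$ the Jacobian of $p_i$ is singular, so $\Delta z_i$ cannot simply be eliminated from (4). We assign the affected coordinates to agent $i$. This keeps the communication at $m$ summed and $m$ broadcast numbers.

A *pattern* consists of matrices $Y_0\in\mathbb R^{m\times d_0}$ and $Y_i,Z_i\in\mathbb R^{m\times d_i}$ whose columns are standard basis vectors, with $d_0+\dots+d_n=m$. Split the $m$ coordinates into blocks $[0],\dots,[n]$ of these sizes. Agent $i$ *owns* block $[i]$, and agent 1 also owns block $[0]$. For a matrix, a block subscript selects rows. Put

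$$A_i=(P_i+Y_iZ_i^T)^{-1},\qquad W=(Y_0,A_1Y_1,\dots,A_nY_n),$$
$$E=W^{-1}\Big(\sum_iA_i-nI\Big),\qquad F_i=I-Z_i^TA_iY_i,$$
$$\Gamma_{[0]}=E_{[0]},\qquad\Gamma_{[i]}=Z_i^TA_i+F_iE_{[i]}.$$

The pattern is *admissible* if these inverses and $\Gamma^{-1}$ exist.

Agent $i$ computes $t_i=W^{-1}A_ir_i$ and an approximation $\hat t_i$ of it. The owners receive their blocks of $\hat t=\sum_i\hat t_i$ and form

$$\omega_{[0]}=\hat t_{[0]},\qquad\omega_{[i]}=Z_i^TA_ir_i+F_i\hat t_{[i]}. \tag{9}$$

They broadcast an approximation $\hat\omega$ of $\omega$. The step is

$$\Delta x=\Gamma^{-1}\hat\omega,\qquad\lambda=\hat t-E\Delta x,\qquad
\Delta z_i=A_i\Delta x-W\hat t_i+\sum_{b\text{ owned by }i}W_{:b}\lambda_b, \tag{10}$$

where $W_{:b}$ is column $b$ of $W$. Its *defects* are $\zeta_i=r_i+P_i\Delta z_i-\Delta x$.

The tuple $((t_i),\omega,\Delta z,\zeta)$ is a linear function of $(r,(\hat t_i-t_i),\hat\omega-\omega)$. The $\infty$-norm of this linear map is the *gain* of the pattern.

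**Lemma 3.2:** The step (10) satisfies $\sum_i\Delta z_i=n\Delta x$. Its defects vanish when all $\hat t_i=t_i$ and $\hat\omega=\omega$. If (4) is nonsingular for $P^*=(P_i^*)$, then some pattern is admissible, with bounded gain, for all $P$ near $P^*$.

*Proof:* Summing (10) gives $\sum_i\Delta z_i=(\sum_iA_i)\Delta x-WE\Delta x=n\Delta x$.

Suppose that $\hat t_i=t_i$ and $\Gamma\Delta x=\omega$. Then $\lambda_{[0]}=0$ and $Z_i^TA_i(\Delta x-r_i)=F_i\lambda_{[i]}$. Therefore
$$\Delta z_i=A_i(\Delta x-r_i+Y_i\lambda_{[i]}),\qquad Z_i^T\Delta z_i=\lambda_{[i]}.$$
Multiplying the first identity by $P_i+Y_iZ_i^T$ gives $P_i\Delta z_i=\Delta x-r_i$. Thus (4) holds. This calculation did not use the invertibility of $\Gamma$.

At $P^*$, take $d_i=\dim\ker P_i^*$. Choose $Y_i$ to span a complement of the range of $P_i^*$, and choose $Z_i$ so that $Z_i^T$ is injective on $\ker P_i^*$. Then $A_i$ exists. Every $v\in\ker P_i^*$ satisfies $v=A_iY_iZ_i^Tv$, so the columns of $A_iY_i$ form a basis of this kernel.

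The kernels are linearly independent. Indeed, kernel vectors summing to zero solve the homogeneous system (4) with $\Delta x=0$. Hence $Y_0$ can be chosen to make $W$ invertible. If $\Gamma\Delta x=0$, the calculation above with $r=0$ gives a homogeneous solution with this $\Delta x$, so $\Delta x=0$. Finally, admissibility is an open condition and the gain is continuous. ∎

We now quantize by zooming in. Let $\nu\ge1$ be an integer *level*, and let the gain be at most an integer $\kappa\ge1$. For $l=1,\dots,\nu$, set

$$g_l=2^{-l\nu}s/(8\kappa).$$

Let $\hat t_i(l)$ be $t_i$ rounded coordinatewise to the grid $g_l\mathbb Z$. Let $\hat\omega(l)$ be the vector (9), formed from $\sum_i\hat t_i(l)$, rounded to the same grid. Put $\hat t_i(0)=\hat\omega(0)=0$.

The increments of these sequences at index $l$, divided by $g_l$, are integer vectors. By the gain bound, their entries are at most $8\kappa^22^\nu+1$ in absolute value for $l=1$, and at most $(\kappa+1)2^\nu$ for $l\ge2$. After adding a fixed offset, they fit into calls of size

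$$N=\nu+\lceil2\log\kappa\rceil+5.$$

The step uses $\nu+1$ rounds of $m$ calls, one call per coordinate, rooted at its owner. Round $l$ sums the increments of $\hat t_i$ at index $l$ and broadcasts the increments of $\hat\omega$ at index $l-1$. Unused inputs are zero. The agents then apply (10) to $\hat t_i(\nu)$ and $\hat\omega(\nu)$. The rounding errors are at most $g_\nu/2$, so Lemma 3.2 gives

$$\|\Delta z\|_\infty\le\kappa s,\qquad\|\zeta\|_\infty\le2^{-\nu^2}s/16. \tag{11}$$

### C. Quantization Level Update Rule

Start with $z=0$, $x=0$, $s=\kappa=1$ and $\nu=0$. Agent $i$ reports its current copy of $x$ as $x_i(k)$. The agents repeat the following procedure forever.

**Level $\nu=0$: slow phase.** Each agent publishes $\hat r_i$, which is $r_i$ rounded to the grid $2^{-\iota}\mathbb Z$. Here $\iota$ counts all slow steps so far, including this one. The data are sent in a self-delimiting code through calls of size one. With $\mu$ the mean of the $\hat r_i$, the agents set

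$$z_i\leftarrow z_i+2\mu-\hat r_i,\qquad x\leftarrow x+\mu. \tag{12}$$

Each agent then publishes whether $\|r_i\|_\infty\le s/2$. Slow steps continue until all answers are positive. Then $s\leftarrow s/2$ and $\nu\leftarrow1$.

**Level $\nu\ge1$: epoch.**

1. Agent $i$ forms the matrix with columns $(p_i(z_i+\sqrt s\,u_b)-p_i(z_i))/\sqrt s$, where $u_1,\dots,u_m$ is the standard basis. The entries lie in $[-1,1]$. It rounds them to multiples of $2^{-\nu^2}/(8m\kappa)$ and publishes the result $P_i$, using one call per entry.
2. If no admissible pattern has gain at most $\kappa$, then $\kappa\leftarrow\kappa+1$ and the epoch fails. Otherwise the agents take the first such pattern in a fixed order.
3. They attempt $\nu$ successive Newton steps with this pattern. After each attempt, agent $i$ publishes whether
$$\|p_i(z_i+\Delta z_i)-x-\Delta x\|_\infty\le2^{-\nu^2}s\quad\text{and}\quad\|\Delta z_i\|_\infty\le\sqrt s. \tag{13}$$
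If all answers are positive, they add the step to $(x,z)$ and set $s\leftarrow2^{-\nu^2}s$. Otherwise they discard the step and the epoch fails at once.
4. The level rises by one if all $\nu$ steps were accepted, and falls by one if the epoch failed.

The identity $\bar z=x$ always holds, and $\|r\|_\infty\le s$ holds throughout every epoch. The algorithm is causal. Since calls return exact values, the sequence of calls and iterates depends only on the costs. The graph sequence determines only their timing.

## IV. MAIN RESULTS

### A. Convergence and Convergence Speed

**Theorem 4.1:** Under Assumptions 1 and 2, for every $L\ge2$, all estimates $x_i(k)$ of the algorithm converge to one point of $X^*$.

*Proof:* By Theorem 3.1, it suffices to study the sequence of iterates. Let $J$ be the orthogonal projection $z\mapsto(\bar z,\dots,\bar z)$, and let $p=(p_1,\dots,p_n)$ act blockwise. The map

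$$\mathcal D=\tfrac12\big(I+(2J-I)(2p-I)\big)=I+(2J-I)r$$

is firmly nonexpansive, because $2p-I$ is nonexpansive and $2J-I$ is an isometry. Its fixed points are the zeros of $r$. For each zero $z^\circ$,

$$\|\mathcal Dz-z^\circ\|^2\le\|z-z^\circ\|^2-\|r(z)\|^2. \tag{14}$$

Update (12) applies $\mathcal D$ with an error $O(2^{-\iota})$. If a slow phase lasted forever, (14) would give bounded iterates and $\sum\|r\|^2<\infty$, contradicting the stopping rule. Thus every slow phase ends.

Each accepted Newton step and each slow phase at least halves $s$. An epoch without an accepted step lowers the level, so $s\to0$. By (13), the accepted steps have summable lengths.

Consequently $\|z-z^\circ\|$ increases only by summable amounts, and it converges for each zero $z^\circ$. The iterates are bounded, and $r\to0$ along the starts of the epochs. Some cluster point is therefore a zero of $r$. Taking it as $z^\circ$ shows that $z$ converges to it, and $x=\bar z$ converges to a point of $X^*$. ∎

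The next bound holds on every graph sequence, with no connectivity assumption.

**Theorem 4.2:** Suppose that Assumption 1 holds and the problem is regular. For every $B\ge1$ and $\eta>0$ there is a constant $C$, independent of the graph sequence, such that the algorithm satisfies

$$\log\frac1{e(k)}\ge\frac{U_B(k)}m-\eta k-C\qquad\text{for all }k. \tag{15}$$

*Proof:* Consider the infinite sequence of iterates determined by the costs. The zeros of $r$ form a convex set, being the fixed points of $\mathcal D$. Regularity makes $z^*$ an isolated zero, so it is the only one. By the preceding proof, $z\to z^*$. Since the Jacobian of $r$ at $z^*$ is invertible, during epochs we have

$$\|z-z^*\|=O(s). \tag{16}$$

*Step 1: The level tends to infinity.* By (16), the finite differences with increment $\sqrt s$ converge to $P_i^*$. Hence, as the epochs proceed,

$$\|P_i-P_i^*\|_\infty\le2^{-\nu^2}/(16\kappa)+o(1). \tag{17}$$

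If $\kappa$ were unbounded, then $P\to P^*$, and Lemma 3.2 would eventually prevent further increases of $\kappa$. So $\kappa$ is eventually constant.

For a Newton step, the new residual of agent $i$ is
$$\zeta_i+\big[p_i(z_i+\Delta z_i)-p_i(z_i)-P_i\Delta z_i\big].$$
By (11), (16) and differentiability at $z_i^*$, the bracket equals $(P_i^*-P_i)\Delta z_i+o(s)$. By (11) and (17), the new residual has $\infty$-norm at most $2^{-\nu^2}s/8+o(s)$. Also $\kappa s\le\sqrt s$ eventually.

Thus each fixed level fails only finitely often. It follows that $\nu\to\infty$, and there are finitely many slow phases.

*Step 2: Cost of the calls.* Give a call of size $N$ the cost $\psi(N)$ from Theorem 3.1, and put $G=\log(1/s)$. An accepted step at level $\nu$ raises $G$ by $\nu^2$ and costs

$$m(\nu+1)\psi(\nu+O(1))+n\psi(1)=(m+o(1))\nu^2.$$

The remaining work in an epoch consists of publishing the matrices and at most one rejected or unfinished step. It costs $O(\nu^2)$.

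A successful epoch raises $G$ by $\nu^3$. Match each failed or unfinished epoch of level $\nu\ge2$ with the latest earlier successful epoch of level $\nu-1$. This matching is injective, because after a failure at level $\nu$ the algorithm can return to that level only through a success at level $\nu-1$. Since $\nu\to\infty$ and $\nu^2=o((\nu-1)^3)$, the remaining work has total cost $o(G)$.

Hence any initial segment of the calls, together with the next two calls, costs at most $(m+\eta)G+C_1$. Here $G$ is evaluated at the end of the segment, and $C_1$ is a constant.

*Step 3: Timing.* Suppose that exactly $j$ calls are completed by step $k$. Every agent knows the results of the first $\max\{j-1,0\}$ calls. Evaluate $G$ after these calls. By (16), and after enlarging the constant to cover finitely many early iterates, $e(k)\le C_22^{-G}$. By (8) and Step 2,
$$U_B(k)\le(m+\eta)G+C_1+\eta k.$$
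Since $U_B(k)\le Rnk$, this proves (15) after rescaling $\eta$. No constant depends on the graph sequence. ∎

### B. Necessary Data Rate

In the next theorem the algorithm may know all the functions $f_i$. Only the tilts are private.

**Theorem 4.3:** Let the $f_i$ be convex with Lipschitz gradients, and let $\mathcal G^1,\mathcal G^2,\dots$ be graph sequences. Let $\sigma_k$ be the strength of $c(0,k)$ in $\mathcal G^k$. For any clairvoyant algorithm, let $e_k(\theta)$ be the error at step $k$ on $\mathcal G^k$ with costs $f_i(x)-\theta_i^Tx$. Then, for almost every $\theta$ for which the problem is solvable,

$$\liminf_{k\to\infty}\frac1k\log\frac1{e_k(\theta)}\le\frac Rm\liminf_{k\to\infty}\frac{\sigma_k}k. \tag{18}$$

*Proof:* Every solution satisfies $\nabla f(x^*)=S$, where $S=\sum_i\theta_i$. Thus $\hat S_i=\nabla f(x_i(k))$ estimates $S$ with error $O(e_k(\theta))$.

Suppose the claim fails. Then there are a rational $\alpha$ exceeding the right side of (18), an integer $k_1$, and a set of tilts of positive measure on which
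$$\max_i\|\hat S_i-S\|_\infty\le2^{-\alpha k}\qquad\text{for all }k\ge k_1.$$
Fix $\eta\in(0,1/4)$. By the Lebesgue density theorem, this set fills a fraction at least $1-\eta$ of some cube. Lemma C.1 in Appendix C, applied to this cube, gives $R\sigma_k\ge(1-4\eta)m\alpha k-O(1)$. Letting $k\to\infty$ and then $\eta\to0$ contradicts the choice of $\alpha$. ∎

### C. Data-Rate Theorem

**Theorem 4.4:** Let $\mathcal S$ be a shift-invariant class of undirected graph sequences.

1. On every regular problem satisfying Assumption 1, the algorithm of Section III has
$$\alpha(\mathcal S)\ge R\sigma(\mathcal S)/m.$$
2. Let the $f_i$ be convex with Lipschitz gradients. Every clairvoyant algorithm has
$$\alpha(\mathcal S)\le R\sigma(\mathcal S)/m$$
for almost every tilt for which the problem is solvable. The algorithm of Section III attains equality for almost every such tilt.
3. Let $\mathcal G$ be stationary and ergodic, and let $\bar c$ be its vector of link activation probabilities. With probability one, both statements hold for the class $\{\mathcal G\}$, with $\sigma(\mathcal S)$ replaced by $\sigma(\bar c)$.

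*Proof:* By shift invariance, every sequence in $\mathcal S$ satisfies
$$U_B(k)\ge\frac{R(k-B+1)}B\min_{\mathcal G\in\mathcal S}\sigma(c(0,B)).$$
Insert this in (15), and let $k\to\infty$, $\eta\to0$ and $B\to\infty$. This proves 1).

For 2), apply Theorem 4.3 with $\mathcal G^k$ attaining the minimum in (3). Equality follows from 1) and Lemma 2.2.

For 3), the ergodic theorem gives, almost surely and for every $B$,
$$c(0,k)/k\to\bar c,\qquad U_B(k)/k\to R\,\mathbb E\,\sigma\big(c(0,B)/B\big).$$
The expectation tends to $\sigma(\bar c)$ as $B\to\infty$, by bounded convergence. Apply Theorem 4.2, and Theorem 4.3 with all $\mathcal G^k=\mathcal G$. ∎

This answers Problem 2. Suppose that $\sigma(\mathcal S)>0$ and $0<\rho<1$. For convex costs with Lipschitz gradients and almost every solvable tilt, the bound $e(k)\le\rho^{k-o(k)}$ can be guaranteed over $\mathcal S$ if and only if

$$R\ \ge\ \frac{m\log(1/\rho)}{\sigma(\mathcal S)}. \tag{19}$$

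**Corollary 4.5:** Let $\mathcal S_T$ consist of the sequences that are jointly connected over consecutive intervals of length $T$, together with their shifts. Then $\sigma(\mathcal S_T)=1/T$, and the threshold (19) is $R=mT\log(1/\rho)$ for every number of agents.

*Proof:* Each interval contributes at least $|\mathcal P|-1$ activations across each partition $\mathcal P$. A fixed tree that is active once every $T$ steps gives equality. ∎

**Remark 4.6:** The class $\mathcal S_T$ is the connectivity model of [1]. With the five-level quantizers used there, $R=m\log5$, and the optimal factor in (19) is $5^{-1/T}$. Three levels per coordinate give $3^{-1/T}$. Neither bounded subgradients nor a bound on the time between activations of an individual link is needed.

**Remark 4.7:** The results are asymptotic. The scheme keeps queues for $n^{n-2}$ trees, and the constant in (15) can be very large. A particular nonsmooth or nongeneric problem may allow an exponent above $R\sigma/m$. For a single nonstationary sequence with a fixed starting time, the bounds (15) and (18) can differ, and we do not determine the optimal exponent in that case.

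## V. EXAMPLES

**Example 1:** Suppose that an adversary selects each graph from a given family. By superadditivity, the strength of the resulting class equals the least strength of a member of the family. Arbitrary switching therefore costs no more than keeping the weakest member fixed.

A tree has strength $1$, a ring has strength $n/(n-1)$, and the complete graph has strength $n/2$. Thus a network that shows a different unknown spanning tree at every step has the same optimal exponent $R/m$ as a known fixed tree. If each link of a graph of strength $\sigma_0$ is active with probability $q$, independently over time, the optimal exponent is $Rq\sigma_0/m$.

**Example 2:** Consider the robust estimation problem of [1], with Huber costs, $m=3$, and a network that is jointly connected every three steps. Suppose that in each coordinate some measurement is at distance less than one from the optimum, and none is at distance exactly one. The problem is then regular by Lemma 2.2.

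With five levels per coordinate, Theorem 4.4 gives $e(k)\le5^{-k/3+o(k)}$. With a single bit per active link and direction, it gives $e(k)\le2^{-k/9+o(k)}$. For comparison, the quantizer scale used for this example in [1] decays as $k^{-0.9}$.

## VI. CONCLUSION

For convex costs with Lipschitz gradients and almost every tilt, the optimal exponent over any shift-invariant class of undirected switching networks is $R\sigma/m$. One causal algorithm attains it for all such classes at once, and it guarantees the same exponent on regular nonsmooth problems. It remains open whether the exponent can be attained with overhead polynomial in the number of agents.

## APPENDIX A
## PROOF OF THEOREM 3.1

*Correctness.* No agent enters call $j+1$ before call $j$ is completed. Completion requires that every agent has taken part in call $j$. Hence simultaneous call numbers differ by at most one, and their residues modulo 3 determine which endpoint is behind. At completion, the $M$ returned tokens have given the root $M$ evaluations of the sum, and have given every agent $M$ evaluations of $v_0$.

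Consider a move selected for $(\mathcal T,h)$. Only this move of the walk can drain queue $h-1$ or feed queue $h$. While the frame is in progress, the first queue can therefore only grow and the second can only shrink. The difference when the move takes effect is at least the recorded pressure. This remains true if simultaneous moves are applied in any order.

In particular, all queue lengths stay in $[0,D]$. Counting returned, queued and pending tokens shows that at most $K$ indices are used. They are therefore distinct in $\mathbb F_Q$.

*Discarded activations.* Call a full frame *interrupted* if an endpoint leaves its call before the frame ends. Each link has at most one interrupted frame per call. Discard the activations in these frames, and write $\tilde c$ for the remaining counts.

Divide time into blocks of length $B$, with any one of the $B$ offsets. We show that $R\sum\sigma(c(\text{block}))$, summed over the blocks in $(0,k]$, is at most the right side of (8). Averaging over the offsets then gives (8).

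Discarding lowers this sum by at most $Rn^2\ell(N)$ for a call of size $N$. By (6), this is $o(N)$. It remains to bound $R\sum\sigma(\tilde c(\text{block}))$. Each block contributes at most $RnB$. We call a block *useful* if its contribution is positive.

Split the time between the completions of calls $j-1$ and $j$ into two stages. The *entry stage* lasts until all agents are in call $j$, and the *main stage* follows. Stages are truncated at step $k$. Blocks that cross stage boundaries contribute $O(B)$ per call.

*Entry stage.* Consider a period during which the set of agents in call $j$ is constant. On a link leaving this set, the running frame is short or interrupted. After at most four undiscarded activations, the other endpoint enters call $j$.

Every useful block within the period contains an undiscarded activation of such a link. There are fewer than $n$ periods. The entry stage therefore contains $O(n^3)$ useful blocks and contributes $O(B)$. Under Assumption 2, the same argument shows that this stage ends.

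*Main stage: a bound for every $N$.* In a subinterval of this stage, link $e$ has at least $\tilde c_e/\ell-2$ full frames lying entirely within the subinterval. Indeed, at most two frames cross its ends, and each has at most $\ell$ undiscarded activations.

Along every walk, the queue differences sum to $D>0$. Suppose that each edge of some spanning tree has at least $3\ell$ undiscarded activations in a subinterval. Then a move occurs in that subinterval. Otherwise the queues would be constant, and one of the tree's links would run a whole frame with positive pressure.

Among any $3\ell n^{n-2}$ useful blocks, some spanning tree appears at least $3\ell$ times. The call has at most $2nK$ moves. Hence the number of useful blocks in the main stage is bounded by a function of $N$. Under Assumption 2, some spanning tree has infinitely many activations on every edge, so the call is completed.

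*Main stage: the bound for large $N$.* Let
$$\Phi=\tfrac12\sum_{\mathcal T}\sum_{h=1}^{2n-3}q_{\mathcal T,h}^2.$$
A move with recorded pressure $\pi\ge1$ changes $\Phi$ by at most $-(\pi-1)$, plus $D$ if it introduces a new token. Initially $\Phi=0$, and always $\Phi\ge0$. Summing over both directions of the full frames of this call that end by its completion gives

$$\sum(\pi-1)^+\le DK. \tag{20}$$

For $w^2\ge B$, group the blocks of the main stage into windows of $\lfloor w^2/B\rfloor$ blocks. Their length $B'$ lies in $[w^2/2,w^2]$. The leftover blocks contribute at most $Rnw^2$.

Fix a window, and let $\pi_{uv}$ be the pressures at its start. A queue changes by at most one per step. Thus every frame within the window records a pressure of at least $\pi_{uv}-2B'$. The direction $(u,v)$ of a link $e$ contributes to (20) at least

$$\Big(\frac{\tilde c_e}\ell-2\Big)^+\big(\pi_{uv}-2B'-1\big)^+\ \ge\ \frac{\tilde c_e\pi_{uv}}\ell-2D-3B'^2\ \ge\ \frac{\tilde c_e\pi_{uv}}\ell-5D.$$

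Here we used $\tilde c_e\le B'$, $\pi_{uv}\le D$ and $B'^2\le D$.

Set $d_e=\pi_{uv}+\pi_{vu}$. The queue differences along the walk of $\mathcal T$ sum to $D$, so every spanning tree has $d$-weight at least $D$. By Lemma 2.1, the window contributes to (20) at least
$$D\big(\sigma(\tilde c(\text{window}))/\ell-5n^2\big).$$

Sum over the windows and use superadditivity. A main stage of duration $\tau$ satisfies

$$R\sum\sigma(\tilde c(\text{block}))\le R\ell K+\frac{10n^2R\ell}{w^2}\,\tau+Rnw^2.$$

By (6), $R\ell K=(w+O(\log w))(N/w+O(w^4))=N+o(N)$. The coefficient of $\tau$ is at most $\eta$ for all large $N$, and $w^2=o(N)$.

Define $\psi(N)$ by collecting the terms that do not involve $\tau$. For the finitely many smaller sizes, use the bound valid for every $N$. Then $\psi(N)/N\to1$. The main stages have total duration at most $k$, which proves (8). ∎

## APPENDIX B
## PROOF OF LEMMA 2.2

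We use two standard facts about a Lipschitz map $\mathbb R^d\to\mathbb R^d$ [26]. It is differentiable almost everywhere. It maps null sets, and the set where its Jacobian is singular, to null sets.

For 1), let $x^*$ be the minimizer and $H_i=\nabla^2f_i(x^*)$. The map $p_i$ is the Lipschitz inverse of $I+\nabla f_i$ near $x^*$, and $I+H_i$ is invertible by monotonicity. Hence $p_i$ is differentiable at $x^*+\nabla f_i(x^*)$, with Jacobian $(I+H_i)^{-1}$. The homogeneous system (4) reduces to $\sum_iH_i\Delta x=0$, which has only the zero solution.

For 2), the perturbed proximal maps are $v\mapsto a_i+p_i(v+\theta_i-a_i)$. Put $y_i=z_i+\theta_i-a_i$ and

$$\Psi(y)=\Big(\big(p_i(y_i)-p_1(y_1)\big)_{i\ge2},\ \sum_i\big(y_i-p_i(y_i)\big)\Big).$$

Then $z$ is a zero of the perturbed residual exactly when
$$\Psi(y)=\Big((a_1-a_i)_{i\ge2},\ \sum_i\theta_i\Big).$$
The right side is a surjective linear function of $(a,\theta)$, and $\Psi:\mathbb R^{nm}\to\mathbb R^{nm}$ is Lipschitz. Hence, for almost every $(a,\theta)$, every solution $y$ has all $p_i$ differentiable at $y_i$ and $D\Psi(y)$ nonsingular. The kernel of $D\Psi(y)$ consists of the $\Delta z$-components of the homogeneous solutions of (4). This proves 2).

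For 3), minimizers satisfy $\nabla f(x)=\sum_i\theta_i$. The map $\nabla f$ sends to a null set all points where some $\nabla f_i$ is not differentiable or where $\nabla^2f$ is singular. Outside the corresponding null set of tilts, 1) applies. ∎

## APPENDIX C
## THE INFORMATION BOUND

**Lemma C.1:** Let $\theta$ be uniform on a cube of side $a$ in $\mathbb R^{nm}$, and let agent $i$ hold $\theta_i$. Put $S=\sum_i\theta_i$, and take $0<\varepsilon\le a$ and $0<\eta<1/4$. Suppose that after $k$ steps on a fixed graph sequence, the agents hold estimates with $\max_i\|\hat S_i-S\|_\infty\le\varepsilon$ with probability at least $1-\eta$. Then

$$R\,\sigma(c(0,k))\ge(1-4\eta)\Lambda-C,\qquad\Lambda=m\log(a/\varepsilon),$$

where $C$ depends only on $n$ and $m$.

*Proof:* The value of $C$ may change from line to line. Fix a partition $\mathcal P$ with $p\ge2$ parts, and treat part $j$ as one party with input $\Theta_j$. Write $\Theta_{-j}$ for the other inputs.

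List the letters delivered between parts in time order as $\mu_1,\dots,\mu_\tau$, where $\tau=2c(0,k)[\mathcal P]$. Put $\Pi_t=(\mu_1,\dots,\mu_t)$ and $\Pi=\Pi_\tau$. Let $V_j$ consist of $\Theta_j$ and all letters received by party $j$. The inputs producing a given $\Pi_t$ form a product set, so the $\Theta_j$ are conditionally independent given $\Pi_t$.

*Step 1: Information about the sum.* Let $\tilde S=S+\varepsilon\xi$, where $\xi$ is independent and uniform on $[-\frac12,\frac12]^m$. Its differential entropy satisfies
$$m\log a\le h(\tilde S)\le m\log((n+1)a).$$
The lower bound persists after conditioning on the inputs of any proper subset of the agents. Also $h(\tilde S\mid\theta)=m\log\varepsilon$. Hence

$$I(\theta;\tilde S)\le\Lambda+C,\qquad I(\Theta_j;\tilde S)\le C,\qquad I(\Theta_{-j};\tilde S)\le C. \tag{21}$$

Suppose that a random vector $Z$ satisfies $\|Z-\tilde S\|_\infty\le4\varepsilon$ with probability $q\ge1-2\eta$. Conditioning on the indicator of this event gives
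$$h(\tilde S\mid Z)\le1+qm\log(8\varepsilon)+(1-q)m\log((n+1)a).$$
Thus $I(\tilde S;Z)\ge(1-2\eta)\Lambda-C$. This applies to every estimate $\hat S_i$.

Next take agents $i,i'$ in different parts. Draw $Z$ from the conditional law of $\hat S_{i'}$ given $\Pi$, using fresh randomness. By conditional independence, $(\hat S_i,Z)$ has the same law as $(\hat S_i,\hat S_{i'})$. So $\|Z-\tilde S\|_\infty\le4\varepsilon$ with probability at least $1-2\eta$. Data processing now gives

$$I(\tilde S;V_j)\ge(1-2\eta)\Lambda-C,\qquad I(\tilde S;\Pi)\ge(1-2\eta)\Lambda-C. \tag{22}$$

*Step 2: Contribution of one letter.* Define
$$h_t=H(\mu_t\mid\Pi_{t-1}),\qquad d_t=I(\mu_t;\tilde S\mid\Pi_{t-1}),$$
$$\delta_{jt}=I(\mu_t;\tilde S\mid\Pi_{t-1},\Theta_j),\qquad\phi(t)=\sum_jI(\Theta_j;\tilde S\mid\Pi_t).$$
The chain rule gives $\sum_j\delta_{jt}=pd_t+\phi(t)-\phi(t-1)$.

For the sender of $\mu_t$ we have $\delta_{jt}=0$. For any other party, $H(\mu_t\mid\Pi_{t-1},\Theta_j)=h_t$, and therefore $\delta_{jt}\ge d_t$. It follows that the receiver $j$ satisfies

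$$\delta_{jt}\le2d_t+\phi(t)-\phi(t-1).$$

The receiver's previous knowledge is a function of $(\Theta_j,\Pi_{t-1})$. So the letter increases its information about $\tilde S$ by at most
$$R-H(\mu_t\mid\Pi_{t-1},\Theta_j,\tilde S)=R-h_t+\delta_{jt}.$$
Summing over all letters and using $\phi(0)\ge0$ yields

$$\sum_j\big[I(\tilde S;V_j)-I(\tilde S;\Theta_j)\big]\le\tau R-H(\Pi)+2I(\tilde S;\Pi)+\phi(\tau). \tag{23}$$

*Step 3: Total information.* By conditional independence, the sum of $h_t$ over the letters sent by party $j$ equals $H(\Pi\mid\Theta_{-j})$. Moreover,
$$H(\Pi\mid\Theta_{-j})\ge I(\tilde S;\Pi\mid\Theta_{-j})\ge I(\tilde S;\Pi)-I(\tilde S;\Theta_{-j}).$$
Hence $H(\Pi)\ge pI(\tilde S;\Pi)-C$. By (21) and (22),
$$\phi(\tau)\le p\big[I(\theta;\tilde S)-I(\Pi;\tilde S)\big]\le2p\eta\Lambda+C.$$

Substituting these bounds in (23) gives
$$\tau R\ge(2p-2)(1-2\eta)\Lambda-2p\eta\Lambda-C\ge(2p-2)(1-4\eta)\Lambda-C.$$
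Divide by $2(p-1)$ and minimize over $\mathcal P$. ∎

## REFERENCES

[1] P. Yi and Y. Hong, "Quantized subgradient algorithm and data-rate analysis for distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2014.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

[4] T. Li and L. Xie, "Distributed consensus over digital networks with limited bandwidth and time-varying topologies," *Automatica*, 2011.

[5] T. T. Doan, S. T. Maguluri, and J. Romberg, "Fast convergence rates of distributed subgradient methods with adaptive quantization," *IEEE Trans. Autom. Control*, 2021.

[6] Y. Kajiyama, N. Hayashi, and S. Takai, "Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions," *IEEE Trans. Autom. Control*, 2021.

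[7] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Inf. Theory*, 2022.

[8] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Trans. Inf. Theory*, 2022.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[11] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[12] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[13] H. Kowshik and P. R. Kumar, "Optimal function computation in directed and undirected graphs," arXiv:1105.0240.

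[14] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482.

[15] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," arXiv:2610.15704.

[16] "A theory of collective communications," arXiv:2612.45381.

[17] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[18] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[19] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," in *Proc. STOC*, 1994.

[20] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

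[21] W. H. Cunningham, "Optimal attack and reinforcement of a network," *J. ACM*, 1985.

[22] J. E. Spingarn, "Partial inverse of a monotone operator," *Appl. Math. Optim.*, 1983.

[23] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 1992.

[24] A. Themelis and P. Patrinos, "SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Autom. Control*, 2019.

[25] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 2016.

[26] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
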